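# Odd Transport Costs for Decentralized Predictor–Corrector Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated product diffusion score tracking (CP-DST), due to Shi, Zhu, Chi, and Long, samples a non-log-concave product distribution over a network. Its guarantees rest on one theorem, which bounds the Wasserstein error of the correction loop and separates score tracking from local-score updates. In this paper, we give a short, self-contained proof of both parts of that theorem, with the same error terms and for every step size originally allowed. The original proof imports a contraction theorem for a truncated coupling and a piecewise transport cost. We use the ordinary mirror coupling, under which the mean of any odd function of the distance is a one-dimensional Gaussian integral. Three such integrals give the contraction. The sampling bound then follows from a one-step comparison of laws, with constants that do not depend on the initial moments.

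## I. Introduction

We revisit the *correction loop* of CP-DST [1], in which $n$ nodes run a Langevin sampler with learned local scores, shared noise, and gradient tracking. The main result on this loop is [1, Theorem 1]. Its first part bounds each node's quadratic Wasserstein error. Its second part shows that tracking reduces long-run disagreement from $\Omega(\eta)$ to $O(\eta^{3/2})$, where $\eta$ is the step size. The multilevel, utility, and communication guarantees of [1] are derived from it.

The hard step is to find a cost comparable to $r+r^2$ that one Euler step contracts by a factor $1-c\eta$. Reflecting the noise helps the concave part of such a cost, but it inflates the quadratic part. If two Gaussian means are at distance $\rho\ll\sqrt\eta$, the mirror-coupled distance has second moment of order $\rho\sqrt\eta$, whereas only $O(\rho\eta)$ is affordable. The proof in [1] takes this step from Majka, Mijatović, and Szpruch [2], who truncate the coupling in two ways.

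Our starting point is that the third moment has no such defect: it equals $\rho^3+24\eta\rho$. Together with the first moment, it controls a cost of quadratic growth by Cauchy–Schwarz. This leads to the following contributions:

- We prove the Euler contraction directly, for a cost given by one formula. The proof needs no truncation, Taylor remainder, or lower bound on the fluctuations of the coupled distance.
- We deduce the sampling bound one step at a time. It needs no coupling of the network trajectory with a diffusion, no Harris theorem, and no uniform moment bound for the iterates.

We also give a condensed version of the tracking argument of [1], so that the whole theorem is proved here. No lemma of [1] and no contraction or ergodicity theorem is assumed.

## II. Related Work

### A. Contraction without log-concavity

Eberle [3] obtains contraction for diffusions from reflection and a concave cost. Luo and Wang [4] allow costs that are convex at infinity. For Euler schemes, Eberle and Majka [5] treat costs of linear growth, and [2] treats quadratic growth. Huang, Majka, and Wang [6, Theorem 2.7] cover higher powers. They require a coupling whose distance increases by a bounded amount, and they analyze four ranges of distances. The results of [2] and [6] are the closest to our Lemma 2.

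Other approaches have different hypotheses or conclusions. The synchronous coupling of Liu, Majka, and Monmarché [7] requires sufficiently strong noise. De Bortoli and Durmus [8] obtain multistep bounds from drift and minorization conditions. Del Moral and Gerber [9] give short proofs from drift and local contraction conditions, which here would have to be verified uniformly in $\eta$. Sticky couplings [10] handle drift errors that are small in supremum norm, while the errors in [1] are small only in $L^2$.

### B. Origins of the ingredients

The Gaussian mirror coupling goes back to Bubley, Dyer, and Jerrum [11]. Our Lemma 1 is the classical reflection principle, written for this coupling. Its linear case is [5, Lemma 2.7(i)]. Its error-function case underlies the total variation bounds of Durmus and Moulines [12] and of [8]. Concave costs with a Gaussian derivative appear in the construction of [3].

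The perturbation step adapts [2, Theorem 2.5] and [1, Appendix B]. The disagreement recursion is of the usual gradient-tracking type [13]. Its weights and the local-score lower bound are taken from [1]. What we add is the use of the third moment to control quadratic growth, and the resulting cost (4).

## III. System Model and Problem Formulation

### A. Local factors and the target

We fix one noise level, with signal scale $\alpha\ge0$ and noise deviation $\sigma>0$, and omit its index. Node $i$ has a probability law $q_i$ on $\mathbb R^d$. Let $p_i$ be the density of $\alpha\Theta_i+\sigma\xi$, where $\Theta_i\sim q_i$ and $\xi\sim\mathcal N(0,I_d)$ are independent. The local scores, the target, and its drift are
$$
s_i=\nabla\log p_i,\qquad \pi\propto\prod_{i=1}^n p_i,\qquad b=\nabla\log\pi=\sum_{i=1}^n s_i .
$$
Node $i$ holds a learned score $\widehat s_i$. As in [1], we condition on the trained models and the calibration statistics.

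### B. The correction loop

We stack the states $x_i^k$ and trackers $y_i^k$ into $X^k$ and $Y^k$, and denote their network averages by $\bar x^k$ and $\bar y^k$. We write $\widehat S(X)=(\widehat s_i(x_i))_{i=1}^n$, $J=\mathbf 1\mathbf 1^\top/n$, and $\Pi=I_n-J$. Matrices act blockwise on stacks. With mixing matrices $P_k$, the corrections are
$$
\begin{aligned}
X^{k+1}&=P_kX^k+\eta nY^k+\sqrt{2\eta}\,\mathbf 1\otimes\xi_k,\\
Y^{k+1}&=P_kY^k+\widehat S(X^{k+1})-\widehat S(X^k).
\end{aligned}\tag{1}
$$
Each $\xi_k\sim\mathcal N(0,I_d)$ is independent of the past. The initialization and tracker refresh of CP-DST give $n\bar y^0=\sum_i\widehat s_i(x_i^0)$.

We use $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for the $L^2$ norm. The disagreements are $r_x^k=\|\Pi X^k\|$ and $r_y^k=\|\Pi Y^k\|$.

The *local-score baseline* $\widetilde X^k$ follows the first line of (1) with $\widehat S(\widetilde X^k)$ in place of $Y^k$. Its disagreement is $\widetilde r^{\,k}=\|\Pi\widetilde X^k\|$, and its score heterogeneity is $\chi_k=\|\Pi\widehat S(J\widetilde X^k)\|$.

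## IV. Theoretical Results

### A. Assumptions

The hypotheses of [1, Theorem 1] give the following three conditions.

**Assumption 1 (Mixing).** Each $P_k$ is doubly stochastic, and $P_k-J$ has spectral norm at most $\gamma<1$.

In [1], $P_k$ is a block of $m\ge B$ communication rounds and $\gamma=\rho_B^{\lfloor m/B\rfloor}$.

**Assumption 2 (Bounded designs).** Each $q_i$ is supported in the ball $\{|x|\le R_i\}$.

**Assumption 3 (Learned scores and initialization).** We have $\widehat s_i(x)=-x/\sigma^2+\widehat g_i(x)$, where $\widehat g_i$ is Lipschitz and $|\widehat g_i|\le\alpha R_i/\sigma^2$. The norms $\|X^0\|$ and $\|Y^0\|$ are finite. At each step considered, $\|\widehat s_i(x_i^k)-s_i(x_i^k)\|\le\epsilon_i$.

With $L_i=\sigma^{-2}+\alpha^2R_i^2\sigma^{-4}$, we set
$$
a=\frac n{\sigma^2},\qquad G=\frac{\alpha}{\sigma^2}\sum_iR_i,\qquad L=\sum_iL_i,\qquad \widehat L=\sigma^{-2}+\max_i\operatorname{Lip}(\widehat g_i).
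$$
In particular, $a\le L$ and $a\le n\widehat L$. The combined network and model error at step $k$ is
$$
\delta_k=\sqrt n\,\big(\max_iL_i\big)\,r_x^k+\sum_i\epsilon_i. \tag{2}
$$

### B. Convergence at a fixed noise level

We define the constants
$$
r_0=\frac{4G}a,\qquad w=\sqrt{\frac{48}a},\qquad A=3\sqrt{r_0^2+w^2}\;e^{Lr_0^2/2},\qquad c=\frac{a}{8(1+A/w)}, \tag{3}
$$
and the odd function
$$
f=h+A\varphi,\qquad h(r)=r\sqrt{r^2+w^2},\qquad \varphi(r)=\int_0^re^{-Ls^2/2}\,ds. \tag{4}
$$
For $r\ge0$, these formulas give
$$
\max\{r^2,wr\}\le h(r)\le f(r),\qquad 0<f'(r)\le w+A+2r. \tag{5}
$$
Let $W_f(\mu,\nu)$ be the infimum of $\mathbb Ef(|U-V|)$ over couplings of $U\sim\mu$ and $V\sim\nu$. We write $E_k=W_f(\operatorname{Law}(\bar x^k),\pi)$.

**Theorem 1 (Sampling error and disagreement).** Let Assumptions 1–3 hold.

(1) Suppose $0<\eta\le1/(4L)$. Set $q=1-c\eta\in(0,1)$ and $C=w+A+2(2G+\sqrt{dL})/c$. For every $R\ge0$ and every node $i$,
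$$
E_R\le q^RE_0+\Xi(R), \tag{6}
$$
$$
W_2(\operatorname{Law}(x_i^R),\pi)\le r_x^R+\sqrt{q^RE_0+\Xi(R)}, \tag{7}
$$
where
$$
\Xi(R)=\frac{CL\sqrt{2d}}{c}(1-q^R)\sqrt\eta+C\eta\sum_{k=0}^{R-1}q^{R-1-k}\delta_k .
$$

(2) Suppose $0<2\eta n\widehat L<(1-\gamma)^2$. Set $\Delta=a\eta\|\bar x^0\|+2\eta G+2\sqrt{2d\eta}$. Then
$$
\limsup_{k\to\infty}r_x^k\le u_*:=\frac{\eta n^{3/2}\widehat L\,\Delta}{(1-\gamma)^2-2\eta n\widehat L}=O(\eta^{3/2}). \tag{8}
$$
If the baseline satisfies $\limsup_k\chi_k\ge\chi_*>0$ with $\chi_*$ independent of $\eta$, then
$$
\limsup_{k\to\infty}\widetilde r^{\,k}\ge\tfrac12\eta n\chi_*=\Omega(\eta). \tag{9}
$$
The orders refer to $\eta\to0$, with the noise level, the models, $\gamma$, and a bound on the initial moments fixed.

*Proof.* Part (1) is proved in Appendix B and part (2) in Appendix C. Appendix A contains the contraction.

*Remark 1 (Recovery of the original statement).* Theorem 1 of [1] is stated for a cost whose existence is asserted in [1, Lemma 1]. That cost is increasing and $C^1$, contracts by $1-c\eta$ under an exact Euler step, and satisfies
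$$
\kappa_-(r+r^2)\le f(r)\le\kappa_+(r+r^2),\qquad f'(r)\le C_f(1+r). \tag{10}
$$
By (5) and Lemma 2, our cost has these properties with $\kappa_-=\min\{1,w\}/2$, $\kappa_+=\max\{1,w+A\}$, and $C_f=\max\{2,C\}$.

The bound in [1] divides the radicand of (7) by $\kappa_-<1$ and uses the error term
$$
\frac{C_3}{c}(1-q^R)\sqrt\eta+\eta\sum_{k=0}^{R-1}q^{R-1-k}\big(C_1\delta_k+C_2\eta\delta_k^2\big).
$$
Its constants satisfy $C_1\ge C_f$, $C_2\ge0$, and $C_3\ge C_fL\sqrt{2d}$. Hence (7) implies that bound.

One may also measure the initial error with the particular cost $f^\circ\ge\kappa^\circ(r+r^2)$ that [1] takes from [2]. Since $f\le(\kappa_+/\kappa^\circ)f^\circ$, the bound then holds with comparison constant $\min\{1,\kappa^\circ/\kappa_+\}$.

*Remark 2 (Step sizes and rate).* The joint step condition in [1, Appendix A] implies both of our step conditions, so no step size is lost. From (3), $A/w\le3e^{Lr_0^2}$, and therefore $c\ge(a/32)e^{-Lr_0^2}$. The rate that [1] takes from [2, Eq. (2.13)] is at most $(a/8)e^{-3Lr_0^2/c_0}$, where $c_0<1$ is universal. Our exponent is therefore no worse.

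### C. Propagation across noise levels

The later theorems of [1] use the cost only through (10) and bounds of the form (6)–(7), so their proofs apply to our cost. We record the multilevel recursion [1, Theorem 2] with its original argument. The subscript $\ell$ denotes the level, and $E_\ell^{\rm out}$ is the transport cost after its $R_\ell$ corrections.

**Corollary 1 (Level transition).** Suppose level $\ell$ starts by mixing the previous states and applying a common affine map $\Phi_\ell$ with Lipschitz constant $K_\ell$. Let $\beta_\ell=W_2((\Phi_\ell)_\#\pi_{\ell-1},\pi_\ell)$. Under the conditions of Theorem 1(1),
$$
E_\ell^{\rm out}\le 2\kappa_{+,\ell}\,q_\ell^{R_\ell}\left[\frac{\max\{K_\ell,K_\ell^2\}}{\kappa_{-,\ell-1}}E_{\ell-1}^{\rm out}+\beta_\ell+\beta_\ell^2\right]+\Xi_\ell(R_\ell).
$$

*Proof.* The new average is the image of the old one under $\Phi_\ell$. Glue optimal couplings for $E_{\ell-1}^{\rm out}$ and $\beta_\ell$, and call their distances $D$ and $D'$. The new average is then within $K_\ell D+D'$ of a sample of $\pi_\ell$. For $\psi(r)=r+r^2$, we have $\psi(K_\ell D+D')\le2\max\{K_\ell,K_\ell^2\}\psi(D)+2\psi(D')$. Take expectations, and apply (10) and (6). ∎

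## V. Conclusion

We have reproved the correction theorem for CP-DST without importing a nonconvex contraction result. The first and third moments of the mirror-coupled distance control the quadratic part of the cost, and an error function compensates for expansion at short distances. Network, model, and discretization errors then enter as a single perturbation of one Euler step.

## Appendix A. Analytical Preliminaries

We use two textbook facts.

- **(F1)** An optimal coupling of two laws on $\mathbb R^d$ exists for every continuous nonnegative cost. Two joint laws with a common marginal can be realized on one probability space, sharing that coordinate [14, Theorem 4.1 and the gluing lemma of Chapter 1].
- **(F2)** Let $\pi$ be a smooth positive density with $b=\nabla\log\pi$ Lipschitz. The solution of $dZ_s=b(Z_s)\,ds+\sqrt2\,dB_s$, with $Z_0\sim\pi$ independent of the Brownian motion $B$, has law $\pi$ at all times [15, Section 2].

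### A. The drift and the network average

Differentiating the Gaussian convolution gives
$$
s_i(x)=-\frac{x}{\sigma^2}+\frac{\alpha}{\sigma^2}\mathbb E[\Theta_i\mid x],\qquad
\nabla s_i(x)=-\frac{I_d}{\sigma^2}+\frac{\alpha^2}{\sigma^4}\operatorname{Cov}(\Theta_i\mid x),
$$
where the conditioning is on $\alpha\Theta_i+\sigma\xi=x$. Since $|\Theta_i|\le R_i$, each $s_i$ is $L_i$-Lipschitz, and
$$
\operatorname{Lip}(b)\le L,\qquad |b(x)+ax|\le G. \tag{11}
$$
Averaging the second line of (1) shows by induction that $n\bar y^k=\sum_i\widehat s_i(x_i^k)$. Averaging the first line and using Assumption 3 then gives
$$
\bar x^{k+1}=\bar x^k+\eta\widehat b_k+\sqrt{2\eta}\,\xi_k,\qquad
\widehat b_k:=\sum_i\widehat s_i(x_i^k),\qquad |\widehat b_k+a\bar x^k|\le G. \tag{12}
$$

### B. Odd functions of the coupled distance

**Lemma 1 (Reflection principle).** Let $u,v\in\mathbb R^d$ and $\rho=|u-v|$. There is a coupling of $U\sim\mathcal N(u,2\eta I_d)$ and $V\sim\mathcal N(v,2\eta I_d)$, measurable in $(u,v)$, such that $D=|U-V|$ satisfies
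$$
\mathbb EF(D)=\mathbb EF\big(\rho+\sqrt{8\eta}\,\zeta\big),\qquad\zeta\sim\mathcal N(0,1), \tag{13}
$$
for every odd continuous $F$ of polynomial growth.

*Proof.* If $u=v$, take $U=V$, so that both sides vanish. Otherwise, let $g_u,g_v$ be the two densities, and let $T$ be the hyperplane reflection exchanging $u$ and $v$. Put mass $\min\{g_u,g_v\}(y)\,dy$ on $(y,y)$ and mass $(g_u-g_v)_+(y)\,dy$ on $(y,Ty)$. Since $g_v=g_u\circ T$, the marginals are $g_u$ and $g_v$.

Let $\tau(y)=\langle2y-u-v,u-v\rangle/\rho$. Then $|y-Ty|=|\tau(y)|$ and $\tau\circ T=-\tau$. Moreover, $g_u>g_v$ exactly where $\tau>0$. As $F$ is odd, substituting $y\mapsto Ty$ in the $g_v$ term gives
$$
\mathbb EF(D)=\int_{\tau>0}F(\tau)(g_u-g_v)\,dy=\int_{\mathbb R^d}F(\tau)\,g_u\,dy .
$$
Under $g_u$, the variable $\tau$ has law $\mathcal N(\rho,8\eta)$. ∎

### C. Contraction of one Euler step

Let $\mathsf K(x,\cdot)=\mathcal N(x+\eta b(x),2\eta I_d)$ be the Euler kernel with exact drift.

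**Lemma 2 (Euler contraction).** If $0<\eta\le1/(4L)$, then $W_f(\mu\mathsf K,\nu\mathsf K)\le(1-2c\eta)W_f(\mu,\nu)$ for all laws $\mu,\nu$ with finite second moments.

*Proof.* Put $t=L\eta\le1/4$. Fix $x,z$ at distance $r$, and couple $\mathsf K(x,\cdot)$ and $\mathsf K(z,\cdot)$ by Lemma 1. By (11), the distance $\rho$ between their means is at most $(1+t)r$ and at most $(1-a\eta)r+2G\eta$. Thus
$$
\rho\le(1+t)r\quad\text{always},\qquad \rho\le(1-a\eta/2)\,r\quad\text{if }r\ge r_0. \tag{14}
$$

*The quadratic part.* By (13), $\mathbb ED=\rho$ and $\mathbb ED^3=\rho^3+24\eta\rho$. Cauchy–Schwarz and $w^2=48/a$ give
$$
\mathbb Eh(D)=\mathbb E\sqrt{D\,(D^3+w^2D)}\le\rho\sqrt{\rho^2+w^2+24\eta}\le(1+a\eta/4)\,h(\rho).
$$
We combine this with (14) and $h(\lambda r)\le\max\{\lambda,\lambda^2\}h(r)$ for $\lambda\ge0$. For $r\ge r_0$, the resulting factor in front of $h(r)$ is at most $1-a\eta/4$. For $r<r_0$, it is at most $(1+t/4)(1+t)^2\le1+11t/4\le1-a\eta/4+3t$. Hence
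$$
\mathbb Eh(D)\le(1-a\eta/4)\,h(r)+3t\,h(r)\mathbf 1_{\{r<r_0\}}. \tag{15}
$$

*The concave part.* By (13),
$$
\mathbb E\varphi(D)=\mathbb E\varphi\big(\rho+\sqrt{8\eta}\,\zeta\big)=\varphi\big(\rho/\sqrt{1+8t}\big).
$$
Indeed, the last two expressions vanish at $\rho=0$, and both have $\rho$-derivative $(1+8t)^{-1/2}e^{-L\rho^2/(2+16t)}$. Next,
$$
(1+8t)(1-t)^2-(1+t)^2=4t\,[2(1-t)^2-1]\ge0,
$$
so (14) gives $\rho/\sqrt{1+8t}\le(1-t)r$. Since $\varphi'$ is positive and decreasing on $[0,\infty)$,
$$
\mathbb E\varphi(D)\le\varphi((1-t)r)\le\varphi(r)-t\,r\,e^{-Lr^2/2}. \tag{16}
$$

*The sum.* The choice of $A$ ensures $3h(r)\le Are^{-Lr^2/2}$ for $r<r_0$. Adding $A$ times (16) to (15) therefore yields
$$
\mathbb Ef(D)\le f(r)-\frac{a\eta}4h(r)\le(1-2c\eta)f(r).
$$
The last step uses $f\le(1+A/w)h$, which follows from $\varphi(r)\le r\le h(r)/w$. Integrating over an optimal coupling of $\mu$ and $\nu$ proves the lemma. ∎

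## Appendix B. Proof of Theorem 1(1)

**Step 1: Two approximate Euler steps.** Fix $k$. The variable $U=\bar x^k+\eta b(\bar x^k)+\sqrt{2\eta}\,\xi_k$ has law $\operatorname{Law}(\bar x^k)\mathsf K$. By (12),
$$
\bar x^{k+1}-U=\eta\big(\widehat b_k-b(\bar x^k)\big)=\eta\sum_i\big[\widehat s_i(x_i^k)-s_i(\bar x^k)\big].
$$
By (11)–(12), the sum has length at most $2G$. Its $L^2$ norm is also at most $\sum_i(\epsilon_i+L_i\|x_i^k-\bar x^k\|)\le\delta_k$. Thus $\|\bar x^{k+1}-U\|\le\eta\min\{\delta_k,2G\}$.

For the stationary diffusion in (F2), the variable $V=Z_0+\eta b(Z_0)+\sqrt2B_\eta$ has law $\pi\mathsf K$. By (11), $\pi$ has Gaussian tails, so integration by parts gives $\mathbb E_\pi|b|^2=-\mathbb E_\pi\operatorname{div}b\le dL$. For $s\le\eta\le1/(4L)$, it follows that $\|Z_s-Z_0\|\le s\sqrt{dL}+\sqrt{2sd}\le2\sqrt{sd}$. Therefore
$$
\|Z_\eta-V\|\le L\int_0^\eta\|Z_s-Z_0\|\,ds\le\eta L\sqrt{2d\eta}.
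$$

**Step 2: One-step recursion.** By Lemma 2, the laws of $U$ and $V$ have a coupling for which $D=|U-V|$ satisfies $\mathbb Ef(D)\le(1-2c\eta)E_k$. Using (F1), we glue it to the joint laws of $(\bar x^{k+1},U)$ and $(V,Z_\eta)$. With $S=|\bar x^{k+1}-U|+|Z_\eta-V|$, we have $|\bar x^{k+1}-Z_\eta|\le D+S$. Step 1 gives two bounds:
$$
\|S\|\le\eta\big(\delta_k+L\sqrt{2d\eta}\big),\qquad \|S\|\le\eta\big(2G+\sqrt{dL}\big). \tag{17}
$$
By (5), the inequality $2DS\le c\eta D^2+S^2/(c\eta)$, and $c\eta\le1$,
$$
\begin{aligned}
f(D+S)&\le f(D)+(w+A)S+2DS+S^2\\
&\le(1+c\eta)f(D)+(w+A)S+\frac{2S^2}{c\eta}.
\end{aligned}
$$
By the second bound in (17), the last two terms have total mean at most $C\|S\|$. Since $Z_\eta\sim\pi$ and $(1+c\eta)(1-2c\eta)\le q$, the first bound in (17) gives
$$
E_{k+1}\le qE_k+C\eta\big(\delta_k+L\sqrt{2d\eta}\big).
$$

**Step 3: Summation.** Iterating and using $\eta\sum_{j<R}q^j=(1-q^R)/c$ proves (6). Since $f(r)\ge r^2$, we have $W_2(\operatorname{Law}(\bar x^R),\pi)\le\sqrt{E_R}$. The triangle inequality and $\|x_i^R-\bar x^R\|\le r_x^R$ give (7). ∎

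## Appendix C. Proof of Theorem 1(2)

**Step 1: Increments of the average.** By (12), $\|\bar x^{k+1}-(1-a\eta)\bar x^k\|\le N:=\eta G+\sqrt{2d\eta}$. Since $a\eta\le\eta n\widehat L<1$, induction gives $\|\bar x^k\|\le\|\bar x^0\|+N/(a\eta)$. Hence $\|\bar x^{k+1}-\bar x^k\|\le a\eta\|\bar x^k\|+N\le\Delta$.

**Step 2: Upper bound with tracking.** We apply $\Pi$ to (1). The shared noise vanishes, and $\Pi P_k=(P_k-J)\Pi$. Step 1 gives $\|X^{k+1}-X^k\|\le r_x^{k+1}+r_x^k+\sqrt n\,\Delta$, so
$$
r_x^{k+1}\le\gamma r_x^k+\eta n\,r_y^k,\qquad
r_y^{k+1}\le\gamma r_y^k+\widehat L\big(r_x^{k+1}+r_x^k+\sqrt n\,\Delta\big). \tag{18}
$$
The constant pair $(u_*,v_*)$, with $v_*=(1-\gamma)u_*/(\eta n)$, satisfies both relations with equality. Set
$$
\lambda=\frac{2\widehat L}{1-\gamma},\qquad p=\gamma+\eta n\lambda,\qquad m_k=\max\Big\{0,\;r_x^k-u_*,\;\frac{r_y^k-v_*}{\lambda}\Big\}.
$$
The step condition says that $p<1$. Subtracting the two equalities from (18) gives
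$$
r_x^{k+1}-u_*\le p\,m_k,\qquad \frac{r_y^{k+1}-v_*}{\lambda}\le\Big[\gamma+(1-\gamma)\frac{1+p}2\Big]m_k .
$$
Both coefficients are below one, so $m_k\to0$ geometrically. Since $r_x^k\le u_*+m_k$ and $\Delta=O(\sqrt\eta)$, this proves (8).

**Step 3: Lower bound without tracking.** Applying $\Pi$ to the baseline update and rearranging gives
$$
\eta n\,\Pi\widehat S(J\widetilde X^k)=\Pi\widetilde X^{k+1}-(P_k-J)\Pi\widetilde X^k-\eta n\,\Pi\big[\widehat S(\widetilde X^k)-\widehat S(J\widetilde X^k)\big].
$$
Taking norms, we obtain
$$
\eta n\chi_k\le\widetilde r^{\,k+1}+(\gamma+\eta n\widehat L)\,\widetilde r^{\,k}\le\widetilde r^{\,k+1}+\widetilde r^{\,k}.
$$
Taking upper limits proves (9). ∎
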